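\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\lb}{{\bar\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Gradient Descent Convergence for\\
General Neural Network Architectures Beyond the NTK Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of a finite neural network generally has neither a global smoothness
constant nor a global Polyak--\L{}ojasiewicz (PL) constant. Nevertheless,
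\citet{wang2026} showed that for a broad family of analytic residual
architectures, gradient descent (GD) from almost every initialization reaches a
region of small gradient and obeys a PL-type decay bound on the way. We give a
short, self-contained proof of this theorem with the same hypotheses and
constants. Nondegeneracy is obtained by evaluating one determinant with the lower
residual branches switched off. It persists along GD because the update map is
open near one point. A single Lyapunov function keeps the iterates bounded. As in
the original proof, the decay bound runs until GD first enters the region, and we
show by example that it can fail afterwards. Finally, we show that standard
blocks do not need the rescaling that appears in the theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

A basic task for the theory of deep learning is to explain why gradient descent
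makes progress on a nonconvex training loss. The neural tangent kernel (NTK)
approach does so for very wide networks, whose Jacobian barely changes during
training \citep{jacot2018,allenzhu2019,du2019}. At moderate width the Jacobian
moves, and two things can go wrong. It may lose rank, so that a large loss no
longer forces a nonzero gradient. The iterates may also travel to places where
the curvature is too high for the learning rate.

\citet[Theorem~1]{wang2026} addresses both problems under conditions on the
individual blocks of the network, designed to accommodate attention,
normalization and feedforward layers. The theorem keeps the smallest eigenvalue
of the empirical NTK positive at every iterate, and it specifies in advance a
learning rate at which GD reaches a prescribed gradient tolerance. Its proof
passes through eight lemmas and two propositions. Much of that work consists of
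pulling measure-zero sets backwards, first through the layers of the network and
then through the steps of GD.

This paper shows that neither of these pullback arguments is needed. It is enough
to track whether one analytic function, the determinant of the empirical NTK, is
identically zero. Our contributions are as follows.
\begin{itemize}
\item We reprove the convergence theorem (Theorem~\ref{thm:main}) with the
original radius, smoothness constant, learning rate interval and decay factors,
and with finitely many exceptional learning rates. The proof consists of three
short lemmas. Beyond multivariable calculus, it uses only basic facts about zeros
of analytic functions.
\item We settle the range of iterations covered by the theorem. The original
argument, like ours, stops at the first iterate whose gradient is within the
tolerance. Proposition~\ref{prop:counter} shows that the statement would be false
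for later iterates.
\item We remove the rescaling of the residual branches for feedforward,
convolutional and attention blocks (Corollary~\ref{cor:noscale}).
\end{itemize}

\section{Related Work}

\textbf{Convergence of Neural Networks.}
Bounding the gradient from below by the smallest eigenvalue of the tangent kernel
is standard \citep{du2019,liu2022}. The framework studied here first appeared in
\citet{wanggu2025}, where parametric transversality supplied a residual set of
learning rates. \citet{wang2026} reduced the exceptional rates to a finite set,
and that proof is the simplest earlier one we know. \citet{wkb2026} adapt the
framework to weight decay and inherit its genericity arguments. \citet{mu2026}
prove a different result, a stationarity rate for feedforward networks of any
width with learning rates that depend on the iterate. The setting, the definitions
and the convergence theorem below are due to \citet{wanggu2025} and
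\citet{wang2026}. We contribute a shorter route to that theorem.

\textbf{Generic Nondegeneracy.}
\citet{nguyen2017} prove generic full rank in neural networks by exhibiting one
point at which an analytic determinant is nonzero, and \citet{hardt2017} exploit
the fact that a residual layer with a zero branch is the identity. We combine
these two ideas. That GD avoids a given null set is usually proved by showing that
preimages of null sets under the update map are null
\citep{lee2016,wang2022,craciun2025}. The exceptional learning rates then arise as
roots of $\det(I-\eta\nabla^2\cL)$ \citep{craciun2025,wang2026}, and we use the
same roots. Our bad set, however, is the zero set of an analytic function, so we
need only the familiar principle that composing with a map whose image has
interior cannot annihilate such a function. \citet{razborov2022} argues in a
related way with polynomials in the labels for shallow ReLU networks.

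\textbf{Lyapunov Functions and Divergence.}
A squared distance plus a multiple of the objective is a classical potential for
gradient methods \citep{bansal2019}. The two one-step inequalities that we add to
form ours both occur in \citet{wang2026}. \citet{patel2022} construct divergent GD
trajectories for objectives that are only locally smooth. Our example is
modelled on progressive sharpening \citep{cohen2021} and is built to satisfy all
hypotheses of the convergence theorem.

\section{Preliminary}

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for
derivatives. We write $B_w(r)$ for the open ball with centre $w$ and radius $r$,
and $\bar B_w(r)$ for its closure. \emph{Analytic} means real-analytic, and
\emph{null} means of Lebesgue measure zero.

\subsection{Polynomial Generalized Continuity and Smoothness}

Let a variable $w$ be divided into groups $w_{(1)},\dots,w_{(n)}$, such as layers
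or individual weight matrices. Throughout, $S$ denotes a polynomial with positive
coefficients, so $S$ is nondecreasing in each nonnegative argument.

\begin{definition}
A map $\psi$ is \emph{poly-bounded} if
$\|\psi(w)\|\le S(\|w_{(1)}\|,\dots,\|w_{(n)}\|)$ on its domain for some $S$. It
is \emph{poly-continuous} if, for some $S$ and all $w,w'$ in its domain,
\[
\|\psi(w)-\psi(w')\|\le S(m_1,\dots,m_n)\,\|w-w'\|,\qquad
m_j=\max\{\|w_{(j)}\|,\|w'_{(j)}\|\}.
\]
It is \emph{poly-smooth} if it is $C^1$ and $\nabla\psi$ is poly-continuous.
\end{definition}

If a $C^2$ map is poly-smooth with polynomial $S$, then letting $w'\to w$ gives
\begin{equation}\label{eq:hess}
\|\nabla^2\psi(w)\|\le S(\|w_{(1)}\|,\dots,\|w_{(n)}\|).
\end{equation}
On a convex domain the converse follows by integrating along the segment from $w$
to $w'$.

\subsection{Analytic Functions}

Sums, products, compositions and derivatives of analytic maps are analytic. A
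nonzero analytic function on $\RR$ has isolated zeros. In several variables we use
the following result.

\begin{fact}[\citealp{mityagin2020}]\label{fact:zero}
If an analytic function on a connected open subset of $\RR^m$ is not identically
zero, then its zero set is null. In particular, it does not vanish on any nonempty
open subset.
\end{fact}

\subsection{Local Relaxed Dissipative Condition}

\begin{definition}
Let $w^*$ be a stationary point of a $C^1$ function $\psi$, and let
$r>\|w-w^*\|$, $\rho\in\RR$ and $\epsilon\ge0$. The function $\psi$ is
\emph{$(w,w^*,r,\rho,\epsilon)$-dissipative} if
\begin{equation}\label{eq:diss}
\ip{\nabla\psi(v)}{v-w^*}\ge-\rho\|\nabla\psi(v)\|^2
\qquad\text{for all } v\in B_{w^*}(r)\text{ with }\|\nabla\psi(v)\|>\epsilon .
\end{equation}
\end{definition}

The set $\{\|\nabla\psi\|>\epsilon\}$ is open, so by continuity \eqref{eq:diss}
also holds on the closed ball.

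\section{Convergence Theory}

We recall the setting of \citet{wang2026} and then state the theorem.

\subsection{Training Setup}

\begin{assumption}[Data]\label{as:data}
The input tuple $X=(x_1,\dots,x_N)\in\RR^{Nd}$ has an absolutely continuous law
$\pi$ concentrated on $\Omega^N$, where $\Omega\subseteq\RR^d$ is open. The labels
$y_1,\dots,y_N\in\RR^d$ are arbitrary.
\end{assumption}

The network has parameters $\theta=(\theta_0,\dots,\theta_L)\in\RR^p$ and is given
by
\[
u_0=x,\qquad u_{\ell+1}=u_\ell+\varphi_\ell(\theta_\ell;u_\ell)\quad(0\le\ell<L),
\qquad f(\theta;x)=\varphi_L(\theta_L;u_L).
\]
The loss and the GD iteration are
\[
\cL(\theta)=\frac1{2N}\sum_{i=1}^N\|f(\theta;x_i)-y_i\|^2,\qquad
\theta^{k+1}=\Psi(\theta^k),\qquad \Psi(\theta)=\theta-\eta\nabla\cL(\theta).
\]
Let $J\in\RR^{Nd\times p}$ be the matrix obtained by stacking the Jacobians
$\nabla_\theta f(\theta;x_i)$. Set $\mu(\theta)=\lambda_{\min}(JJ^\top)$ and
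$\mu_s=\mu(\theta^s)$. The latter is the quantity $\mu_{\mathrm{low},s,X}$ of
\citet{wang2026}.

\subsection{Model Assumptions}

\begin{assumption}[Real-Analyticity]\label{as:an}
The blocks $\varphi_1,\dots,\varphi_L$ are analytic everywhere. The block
$\varphi_0$ is analytic on $\RR^{\dim\theta_0}\times V$, where $V$ is a bounded
open neighbourhood of $\bar\Omega$.
\end{assumption}

\begin{assumption}[Polynomial Regularity]\label{as:poly}
As a function of $(\theta_\ell,u)$, each $\varphi_\ell$ is poly-continuous and
poly-smooth, and both $\varphi_\ell$ and $\nabla\varphi_\ell$ are poly-bounded.
\end{assumption}

Write $\tilde f_\ell(\theta;u)$ for the output of the network when it is started
at layer $\ell$ from the state $u_\ell=u$.

\begin{assumption}[Nonlinear Architecture]\label{as:rank}
There is a layer $\lb\in\{0,\dots,L-1\}$ with $\dim\theta_\lb>Nd$ such that, for
almost every $(\theta_\lb,\dots,\theta_L)$, the matrix
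\[
M(U)=\begin{pmatrix}\nabla_{\theta_\lb}\tilde f_\lb(\theta;v_1)\\ \vdots\\
\nabla_{\theta_\lb}\tilde f_\lb(\theta;v_N)\end{pmatrix}
\]
has rank $Nd$ for some tuple $U=(v_1,\dots,v_N)$.
\end{assumption}

When $\lb=0$, it is understood that $V$ is connected and contains
$v_1,\dots,v_N$. Otherwise the assumption would say nothing about $\varphi_0$ near
the data. The original proof relies on this as well, since it applies
Fact~\ref{fact:zero} to a function of $U$.

The theorem allows a small adjustment of the residual branches. We need only one
scalar for this: the \emph{network with scale $c$} is obtained by replacing
$\varphi_\ell$ with $c\,\varphi_\ell$ for all $\ell<\lb$. Scale $1$ gives the
original network.

\subsection{Main Convergence Theorem}

\begin{theorem}[\citealp{wang2026}, Theorem~1]\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:rank} there is $c_0>0$ such that, for the
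network with any scale $0<|c-1|<c_0$, the following holds for $\pi$-almost every
$X$ and all labels.

The loss is poly-smooth; let $S$ be any polynomial for which this is true. There
is a set $\Lambda$ of at most $p$ learning rates, and for each $\eta\notin\Lambda$
a null set $\cB_\eta\subset\RR^p$, such that the three conditions below imply
(a)--(c).
\begin{enumerate}
\item \textbf{Initialization.} $\theta^0\notin\cB_\eta$.
\item \textbf{Local Dissipative Condition.} $\cL$ is
$(\theta^0,\theta^*,R,\rho,\epsilon)$-dissipative, where $\epsilon\ge0$,
$\rho\in\RR$, $0<\delta<2$, and
\[
R^2=\|\theta^0-\theta^*\|^2+\kappa\,\cL(\theta^0),\qquad
\kappa=\max\Big\{\frac{4\rho+2}{\delta},0\Big\}.
\]
\item \textbf{Learning Rate.} $\eta\notin\Lambda$ and
$0<\eta\le\min\{(2-\delta)/\sL,\,1\}$, where
\[
\sL=S(r_1,\dots,r_n),\qquad
r_j=\|\theta^*_{(j)}\|+R+\max_{\theta\in\bar B_{\theta^*}(R)}
\|\nabla_{\theta_{(j)}}\cL(\theta)\|.
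\]
\end{enumerate}
Let $\tau=\inf\{k\ge0:\|\nabla\cL(\theta^k)\|\le\epsilon\}$ be the first entry time
into the small-gradient region.
\begin{enumerate}
\item[(a)] $\mu_s>0$ for every $s\ge0$.
\item[(b)] For every integer $k\le\tau$ we have $\theta^k\in\bar B_{\theta^*}(R)$
and
\begin{equation}\label{eq:rate}
\cL(\theta^k)\le\prod_{s=0}^{k-1}
\Big(1-\eta\Big(1-\frac{\eta\sL}{2}\Big)\frac{2\mu_s}{N}\Big)\,\cL(\theta^0).
\end{equation}
\item[(c)] GD converges to the region $\|\nabla\cL\|\le\epsilon$. Precisely, if
$\epsilon>0$ then $\tau\le 2\cL(\theta^0)/(\delta\eta\epsilon^2)$, and if
$\epsilon=0$ then $\nabla\cL(\theta^k)\to0$.
\end{enumerate}
\end{theorem}

The number $c_0$ does not depend on the sample, and $\Lambda$ does not depend on
the initialization. As in the original proof, the null set of initializations
depends on the data and on $\eta$.

The proof is given in Appendix~\ref{app:main}, and it can be sketched in a few
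lines. Let $\Delta=\det(JJ^\top)$. At scale $c=0$ the lower layers are the
identity, so Assumption~\ref{as:rank} says directly that $\Delta\not\equiv0$.
Analyticity in $c$ carries this to scales near $1$ (Lemma~\ref{lem:scale}). The
image of $\Psi$ contains an open set, so no $\Delta\circ\Psi^k$ is identically
zero, which gives (a) (Lemma~\ref{lem:avoid}). Finally,
$\|\theta-\theta^*\|^2+\kappa\cL(\theta)$ starts at $R^2$ and does not increase
before time $\tau$, which leads to (b) and (c) (Lemma~\ref{lem:lyap}).

\section{Interpretation of the Convergence Results}

\subsection{The Role of the First Entry Time}

The statement in \citet{wang2026} attaches \eqref{eq:rate} to the indices $k$ at
which the gradient exceeds $\epsilon$. Its proof is an induction that applies
dissipativity at every earlier iterate, so it covers the indices before the first
entry. Lemma~6 of that paper is worded accordingly, and \citet{wkb2026} describe
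the conclusion as entry into the region. Theorem~\ref{thm:main} is this statement.

For $\epsilon=0$ no other reading is possible, because GD stops moving at time
$\tau$. For $\epsilon>0$, one could take the original wording to include indices
after $\tau$, or to mean that GD eventually stays in or near the region. Both of
these stronger readings are false.

\begin{proposition}\label{prop:counter}
There are a network and a data distribution satisfying
Assumptions~\ref{as:data}--\ref{as:rank} with the following property. Fix any
input, any positive rescaling of the residual branch, any $\epsilon>0$ and
$0<\delta<2$, and any poly-smoothness polynomial $S$ of the loss. For every
sufficiently small $\eta>0$ there is a nonempty open set of initializations for
which:
\begin{itemize}
\item the dissipative condition and the upper bound on $\eta$ in
Theorem~\ref{thm:main} hold;
\item the factors in \eqref{eq:rate} lie in $[0,1]$ for all $s\ge0$;
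\item $\cL(\theta^k)\to\infty$ and $\|\nabla\cL(\theta^k)\|\to\infty$.
\end{itemize}
\end{proposition}

In the example, GD enters the small-gradient region, drifts along a valley that
keeps narrowing, and is eventually ejected. Discarding a null set of
initializations or finitely many learning rates cannot prevent this, and neither
can enlarging $S$. The proof is in Appendix~\ref{app:counter}; it plays no part in
the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with the Earlier Proof}

Both proofs use the descent inequality and the eigenvalue bound
$\|\nabla\cL\|^2\ge2\mu\cL/N$. The remaining steps compare as follows.

\begin{center}\small
\begin{tabular}{p{0.19\linewidth}p{0.44\linewidth}p{0.27\linewidth}}
\toprule
Step & \citet{wang2026} & This paper\\
\midrule
Full rank for generic inputs &
Make every residual layer nondegenerate almost everywhere, pull null sets back by
induction on depth, and pass through frame bounds. &
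Evaluate $\Delta$ at $c=0$.\\[3pt]
Full rank along GD &
Show that the critical set of $\Psi$ is null, apply a preimage theorem, and remove
a further set of inputs for each iterate. &
Apply the inverse function theorem at one point.\\[3pt]
Smoothness of $\cL$ &
Prove Lipschitz and growth estimates for sums, products and compositions. &
Apply the chain rule.\\[3pt]
Bounded iterates &
Control distance and accumulated squared gradients in a joint induction. &
Use one monotone quantity.\\
\bottomrule
\end{tabular}
\end{center}

The main saving is that we never ask whether a layer is invertible, or how a null
set behaves under a map. In addition, the good inputs are selected once, before
the labels and the dynamics appear. The labels may therefore depend on the inputs
in any way.

\section{Implications of the Convergence Theory}

The scale $c$ serves only to connect the given network to one whose lower layers
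are the identity. Often the parameters can do this themselves.

\begin{corollary}[No Rescaling]\label{cor:noscale}
Suppose that Assumptions~\ref{as:data}--\ref{as:rank} hold, and that for each
$\ell<\lb$ there is a value of $\theta_\ell$ with
$\varphi_\ell(\theta_\ell;\cdot)\equiv0$. Then the conclusions of
Theorem~\ref{thm:main} hold for the original network, with $c=1$.
\end{corollary}

Two-layer feedforward blocks, convolutional blocks and multi-head attention all
have this property, with or without pre-normalization: set the output weights and
output bias to zero. The corollary is proved at the end of
Appendix~\ref{app:main}.

\section{Discussions}

The convergence theorem separates into two independent facts. The NTK stays
nonsingular because of analyticity, whatever the size of the learning rate outside
$\Lambda$. The gradient becomes small because of a Lyapunov function, whatever the
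rank of the Jacobian. Neither fact bounds $\mu_s$ from below uniformly in $s$, so
our proof, like the original, does not give convergence to a global minimizer.
Proposition~\ref{prop:counter} shows that any guarantee past the first entry time
needs a further hypothesis or a change in the algorithm.

\appendix
\section*{Appendix}

\section{Optimization: Proof of Theorem~\ref{thm:main}}\label{app:main}

For the network with scale $c$, define
\[
\Delta(c,\theta,X)=\det(JJ^\top).
\]
By Assumption~\ref{as:an}, $\Delta$ is analytic on $\RR\times\RR^p\times V^N$. It
does not involve the labels, and $\mu(\theta)>0$ exactly when
$\Delta(c,\theta,X)\ne0$. We assemble the proof first and then establish the three
lemmas that it uses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0$ from Lemma~\ref{lem:scale} and fix $0<|c-1|<c_0$. For $\pi$-almost every
$X$, the function $\Delta(c,\cdot,X)$ is not identically zero. Fix such an $X$ and
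any labels. Then $\cL$ is analytic on $\RR^p$.

\emph{Smoothness.} By Assumption~\ref{as:poly} and \eqref{eq:hess}, the
derivatives of order $0$, $1$ and $2$ of each block grow at most polynomially.
This property survives sums and, by the chain rule, compositions. Hence
$\|\nabla^2\cL(\theta)\|\le C(1+\sum_j\|\theta_{(j)}\|)^q$ for some $C>0$ and some
integer $q$, so $\cL$ is poly-smooth.

\emph{Part (a).} Let $\Lambda=\{\eta:\det(I-\eta\nabla^2\cL(0))=0\}$. This
determinant is a polynomial in $\eta$ of degree at most $p$ with value $1$ at
$\eta=0$, so $|\Lambda|\le p$. For $\eta\notin\Lambda$, Lemma~\ref{lem:avoid}
applied to $G=\Delta(c,\cdot,X)$ gives the null set $\cB_\eta$ and proves (a).

\emph{Part (b).} The bound on the iterates is in Lemma~\ref{lem:lyap}. Let
$e\in\RR^{Nd}$ be the stacked residuals $f(\theta;x_i)-y_i$, so that
$\cL=\|e\|^2/(2N)$ and $\nabla\cL=J^\top e/N$. Then
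\[
\|\nabla\cL(\theta)\|^2=\frac{e^\top JJ^\top e}{N^2}
\ge\frac{2\mu(\theta)}{N}\,\cL(\theta).
\]
Inserting this in \eqref{eq:descent} gives $\cL(\theta^{s+1})\le q_s\cL(\theta^s)$
for $s<\tau$, where $q_s$ is the $s$th factor in \eqref{eq:rate}. For these $s$ the
gradient is nonzero, so $\cL(\theta^s)>0$ and therefore $q_s\ge0$. Iterating the
inequality proves \eqref{eq:rate}.

\emph{Part (c).} Summing \eqref{eq:descent} gives
\[
\sum_{s<\tau}\|\nabla\cL(\theta^s)\|^2\le\frac{2\cL(\theta^0)}{\delta\eta}.
\]
Every term exceeds $\epsilon^2$, which bounds $\tau$ when $\epsilon>0$. When
$\epsilon=0$, either $\tau<\infty$ and GD stays at the stationary point
$\theta^\tau$, or the series is infinite and its terms tend to zero.
\end{proof}

\subsection{Nondegeneracy of the Network}

\begin{lemma}\label{lem:scale}
There are $\hat\theta\in\RR^p$ and $c_0>0$ such that, whenever $0<|c-1|<c_0$, we
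have $\Delta(c,\hat\theta,X)\ne0$ for $\pi$-almost every $X$.
\end{lemma}

\begin{proof}
Choose $\hat\theta$ so that its layers $\lb,\dots,L$ satisfy the rank condition of
Assumption~\ref{as:rank}; the lower layers are arbitrary. Then
$\det(M(U)M(U)^\top)$ is analytic and not identically zero on a connected domain,
namely $\RR^{Nd}$ if $\lb\ge1$ and $V^N$ if $\lb=0$. Since $\bar\Omega$ is compact,
finitely many connected components $W_1,\dots,W_m$ of $V^N$ cover $\Omega^N$. By
Fact~\ref{fact:zero}, each $W_j$ contains a tuple $X_j$ for which $M(X_j)$ has rank
$Nd$.

At $c=0$ the first $\lb$ layers are the identity. The columns of $J$ that belong
to $\theta_\lb$ then form the matrix $M(X)$, so
\[
\Delta(0,\hat\theta,X_j)\ne0\qquad(j=1,\dots,m).
\]
The $m$ analytic functions $c\mapsto\Delta(c,\hat\theta,X_j)$ thus have isolated
zeros, and for some $c_0>0$ none of them vanishes on $0<|c-1|<c_0$. For such $c$,
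the function $\Delta(c,\hat\theta,\cdot)$ is not identically zero on any $W_j$. By
Fact~\ref{fact:zero} its zeros in $\Omega^N$ form a null set, and $\pi$ is
absolutely continuous.
\end{proof}

\subsection{Nondegeneracy Along the Trajectory}

\begin{lemma}\label{lem:avoid}
Let $\cL,G:\RR^p\to\RR$ be analytic with $G\not\equiv0$, and suppose that
$I-\eta\nabla^2\cL(0)$ is invertible. Then, for $\theta^0$ outside a null set,
$G(\theta^k)\ne0$ for all $k\ge0$.
\end{lemma}

\begin{proof}
The matrix $I-\eta\nabla^2\cL(0)$ is $\nabla\Psi(0)$, so by the inverse function
theorem the image of $\Psi$ contains a nonempty open set. By Fact~\ref{fact:zero},
$G$ does not vanish on all of that set, so $G\circ\Psi\not\equiv0$. Repeating the
argument shows that every $G\circ\Psi^k$ is a nonzero analytic function. Each has
a null zero set, and there are countably many of them.
\end{proof}

\subsection{Descent and Boundedness}

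\begin{lemma}\label{lem:lyap}
Assume condition~2 and the bound on $\eta$ in condition~3 of
Theorem~\ref{thm:main}. Then $\theta^k\in\bar B_{\theta^*}(R)$ for every integer
$k\le\tau$. For $k<\tau$, writing $g=\nabla\cL(\theta^k)$,
\begin{equation}\label{eq:descent}
\cL(\theta^{k+1})\le\cL(\theta^k)-\eta\Big(1-\frac{\eta\sL}2\Big)\|g\|^2
\le\cL(\theta^k)-\frac{\delta\eta}{2}\|g\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cE(\theta)=\|\theta-\theta^*\|^2+\kappa\cL(\theta)$. Then
$\cE(\theta^0)=R^2$, and $\cE(\theta)\le R^2$ implies
$\theta\in\bar B_{\theta^*}(R)$. Suppose that $k<\tau$ and $\cE(\theta^k)\le R^2$.
By induction, it suffices to prove \eqref{eq:descent} and
$\cE(\theta^{k+1})\le\cE(\theta^k)$.

Since $\eta\le1$, every point $\theta$ on the segment from $\theta^k$ to
$\theta^{k+1}$ satisfies
\[
\|\theta_{(j)}\|\le\|\theta^*_{(j)}\|+R+\|g_{(j)}\|\le r_j .
\]
By \eqref{eq:hess}, $\|\nabla^2\cL\|\le\sL$ on this segment. Taylor's formula and
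$\eta\sL\le2-\delta$ now give \eqref{eq:descent}. Since $\|g\|>\epsilon$, the
dissipative inequality \eqref{eq:diss} applies at $\theta^k$ and gives
\[
\|\theta^{k+1}-\theta^*\|^2
=\|\theta^k-\theta^*\|^2-2\eta\ip{g}{\theta^k-\theta^*}+\eta^2\|g\|^2
\le\|\theta^k-\theta^*\|^2+\eta(2\rho+1)\|g\|^2 .
\]
Add $\kappa$ times \eqref{eq:descent}. Because $\kappa\delta/2\ge2\rho+1$, the
result is $\cE(\theta^{k+1})\le\cE(\theta^k)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:noscale}]
In Lemma~\ref{lem:scale}, choose the lower layers of $\hat\theta$ so that their
blocks vanish. These layers are then the identity at $c=1$, so
$\Delta(1,\hat\theta,X_j)\ne0$ for every $j$. The rest of the proof is unchanged.
\end{proof}

\section{Divergence After the First Entry: Proof of
Proposition~\ref{prop:counter}}\label{app:counter}

\textbf{The Network.}
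Take $N=L=1$ and $d=2$, with label $y=0$ and input $x$ uniform on
$\Omega=(0,1)^2$. The parameter is $\theta=\theta_0=(\alpha,\beta,\gamma)$, and
\[
\varphi_0(\theta;u)=(\alpha,\beta),\qquad
\varphi_1(a,b)=\Big(\frac1{1+a^2},\,ab\Big).
\]
The unused coordinate $\gamma$ makes $\dim\theta_0>Nd$. Both blocks are analytic,
with derivatives of polynomial growth. Multiply $\varphi_0$ by any $c>0$, and put
$(a,b)=x+c(\alpha,\beta)$. Then
\[
\cL=\frac{1}{2(1+a^2)^2}+\frac{a^2b^2}{2},\qquad
J=c\begin{pmatrix}-2a(1+a^2)^{-2}&0&0\\ b&a&0\end{pmatrix}.
\]
The rank of $J$ is $2$ whenever $a\ne0$, so Assumptions~\ref{as:data}--\ref{as:rank}
hold with $\lb=0$. With $h=c^2\eta$, GD reads
\begin{equation}\label{eq:ab}
a_{k+1}=a_k\Big(1-hb_k^2+\frac{2h}{(1+a_k^2)^3}\Big),\qquad
b_{k+1}=(1-ha_k^2)\,b_k .
\end{equation}

\textbf{The Hypotheses.}
Let $\theta^*$ be the stationary point with $a=b=\gamma=0$, and let
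$K=\{\theta:1<a<2,\ |b|<1,\ |\gamma|<1\}$. Uniformly over $\theta^0\in K$ we have
$R=O(\sqrt\rho)$ as $\rho\to\infty$, so we may fix $\rho>0$ with
$R\le\rho\epsilon$ on $K$. Also $R>\|\theta^0-\theta^*\|$, because $\cL>0$. As in
\citet[Proposition~2]{wang2026}, Cauchy--Schwarz now gives dissipativity: at points
of the ball where $g=\nabla\cL(\theta)$ has norm above $\epsilon$,
\[
\ip{g}{\theta-\theta^*}\ge-R\|g\|\ge-\rho\|g\|^2 .
\]
The constant $\sL$ is bounded over $\theta^0\in K$. Hence every small $\eta$
satisfies the learning rate bound throughout $K$, and we may also assume
$h\le1/4$. Finally, $0\le\mu\le(JJ^\top)_{11}\le c^2$ everywhere, so the factors in
\eqref{eq:rate} lie in $[1-2h,1]\subseteq[0,1]$.

\textbf{An Escape Region.}
On the open set $D=\{ha^2>4,\ hb^2>4\}$, the iteration \eqref{eq:ab} at least
doubles both $|a|$ and $|b|$. An orbit that meets $D$ therefore has
$\cL\ge a^2b^2/2\to\infty$ and $\|\nabla\cL\|\ge c\,a^2|b|\to\infty$. The
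initializations in $K$ whose orbits meet $D$ form an open set, so it remains to
find one of them.

\textbf{An Orbit That Escapes.}
If $b_0=0$ and $a_0>0$, then $b_k=0$ for all $k$, and $a_k$ increases to infinity
because there is no positive fixed point. Each $a_k$ is a nonconstant analytic
function of $a_0$. We can thus fix $a_0\in(1,2)$ such that $ha_k^2\ne1$ along this
orbit, and then fix $m$ with $a_m>4/h$. By continuity there is $\bar b\in(0,1)$
such that every $b_0\in(0,\bar b]$ gives $a_m>4/h$ and $0<|b_m|<1$.

For such $b_0$ and any $n\ge m$, we claim that if $|b_j|\le1$ for $m\le j\le n$,
then
\begin{equation}\label{eq:claim}
a_j\ge2/h\quad(m\le j\le n+1),\qquad |b_{j+1}|\ge2|b_j|\quad(m\le j\le n).
\end{equation}
Indeed, suppose inductively that $a_m,\dots,a_n\ge2/h$. Then $ha_j^2\ge16$ for
these indices, which gives the doubling. Hence $\sum_{j=m}^nb_j^2\le4/3$, and
\[
a_{n+1}\ge a_m\prod_{j=m}^n(1-hb_j^2)\ge\frac4h\Big(1-\frac{4h}3\Big)\ge\frac2h .
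\]

For $b_0=\bar b$, the doubling forces $|b_n|\ge1$ for some $n>m$. With this $n$
fixed, the continuous function $b_0\mapsto\max_{m\le j\le n}|b_j|$ vanishes at $0$
and is at least $1$ at $\bar b$. It therefore equals $1$ at some
$b_0\in(0,\bar b]$. For that orbit, \eqref{eq:claim} shows that $|b_n|=1$ and
\[
a_{n+1}\ge\frac2h,\qquad |b_{n+1}|=ha_n^2-1\ge\frac4h-1\ge\frac3h .
\]
Since $h\le1/4$, the point $(a_{n+1},b_{n+1})$ lies in $D$. \qed

\end{document}
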